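# A Short Proof of Logarithmic Regret for Network Selection in HetNets with mmWave

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Dutta, Buccapatnam and Chiang proposed mHS, a policy that learns which wireless network to use while paying for every handover. We give a short, self-contained proof of their theorem that mHS has $O(\ln t)$ total regret and makes $o(\ln t)$ switches in expectation. The setting is theirs: rested finite-state Markov channels with bounded throughputs, a unique best channel, transition matrices with $P$ and $P^*P$ irreducible, and exploration parameters that are large relative to the inverse eigenvalue gap. We derive the required concentration inequality from one application of Cauchy–Schwarz. We then bound the use of a suboptimal channel by examining only its last block of samples. The proof keeps the original leading constants and needs a weaker condition on the exploration parameters.**

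## I. Introduction

A millimeter wave (mmWave) link can be much faster than LTE or Wi-Fi, but its quality changes abruptly when the line of sight is lost. In a heterogeneous network (HetNet), a user must find out by trial which Radio Access Technology (RAT) is best on average, and each change of RAT has a cost. Wang, Dutta, Buccapatnam and Chiang [1] treat this as a rested Markovian bandit problem with switching costs. Their mmWave HetNet Selection (mHS) policy consults an upper confidence index only at the beginning of each block in a fixed schedule. Their main theorem gives logarithmic total regret with a sub-logarithmic number of switches.

The proof in [1] quotes a Chernoff bound of Lezaud [2] that rests on eigenvalue perturbation theory. It sums this bound over frames, blocks and two sample counts, and then sums by parts to count switches. Here we ask *how much of this machinery the theorem needs*.

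Our argument uses a single random time, the last slot at which any confidence interval fails. This time has finite mean, and after it the analysis is deterministic. Under the assumptions of [1], listed in Section III-A, our contributions are the following:

- We prove the required concentration inequality directly. It covers non-reversible chains, arbitrary initial laws, and throughputs that are random within each state (Lemma 1, Appendix A).
- We bound the samples of a suboptimal RAT by one comparison of indexes, and its switches by one counting inequality (Appendix A).
- We obtain all three parts of the theorem when the exploration parameter is at least $48$ times the inverse eigenvalue gap. The condition in [1] is quadratic in the inverse gap and implies this one (Theorem 1, Section III-C).

Section IV compares the proof with the alternatives, and Section V credits the ideas it borrows.

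## II. System Model

### A. Markovian RATs

There are $M\ge 2$ independent RATs, and the user samples one in each time slot. RAT $j$ has a hidden Markov chain $Y_j(1),Y_j(2),\dots$ on a finite set, with transition matrix $P_j$ and any initial law. Its $n$th sample yields throughput $x_j(n)$. Given the chain, these throughputs are independent, and the law of $x_j(n)$ depends only on $j$ and the state $Y_j(n)$.

The RATs are *rested*: a chain advances only when it is sampled. A mmWave RAT has three states (line-of-sight, non-line-of-sight and outage), while an LTE or 802.11 RAT has one.

### B. The Eigenvalue Gap

Let $P$ be irreducible with stationary law $\pi$. For a real function $h$ of the state, write $\pi(h)=\sum_y\pi(y)h(y)$ and $\|h\|^2=\pi(h^2)$. Let $P^*$ be the adjoint of $P$ in $L^2(\pi)$.

The matrix $P^*P$ is stochastic, self-adjoint and positive semidefinite. If it is irreducible, its top eigenvalue $1$ is simple, and we write the next one as $1-\varepsilon$. For a one-state chain we set $\varepsilon=1$. In both cases $0<\varepsilon\le1$ and

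$$\|Pw\|^2\le(1-\varepsilon)\|w\|^2\qquad\text{whenever }\pi(w)=0. \tag{1}$$

## III. Online Learning for RAT Selection

This section recalls the problem and the policy of [1] and states the theorem.

### A. Problem Formulation

Let $\mu^j$ be the stationary mean throughput of RAT $j$. The assumptions of [1] are:

1) A single RAT $j^*$ attains $\mu^*=\max_j\mu^j$.
2) There are constants $m_j>0$ with $|x_j(n)-E[x_j(n)]|\le m_j$ for all $j$ and $n$.
3) Every $P_j$ and every $P_j^*P_j$ is irreducible.

Write $\pi_j$ and $\varepsilon_j$ for the stationary law and gap of RAT $j$. Put $\Delta_j=\mu^*-\mu^j$ and $\kappa_j=(\min_y\pi_j(y))^{-1/2}$.

By (1), the law of $Y_j(n)$ tends to $\pi_j$. Hence $E[x_j(n)]\to\mu^j$, and every state has positive probability for all large $n$. Letting $n\to\infty$ in Assumption 2 shows that the throughput law of every state is supported within $m_j$ of $\mu^j$. Thus, almost surely,

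$$|x_j(n)-\mu^j|\le m_j\qquad\text{for all }j,n. \tag{2}$$

During slots $1,\dots,t$, let $X(t)$ be the total throughput and $T^j(t)$ the number of samples of RAT $j$. Let $s_a^j(t)$ and $s_d^j(t)$ count the associations with and dissociations from RAT $j$, including the association in slot 1. These have fixed costs $c_a^j,c_d^j\ge0$. The total regret is

$$R(t)=t\mu^*-E[X(t)]+\sum_{j=1}^M\Big(c_a^jE[s_a^j(t)]+c_d^jE[s_d^j(t)]\Big). \tag{3}$$

### B. Network Selection Algorithm

Time is cut into frames, and frames into blocks. Frame 0 consists of $M$ blocks of length 1. Frame $f\ge1$ consists of $M\lceil(e^{f^2}-e^{(f-1)^2})/f\rceil$ blocks of length $f$.

Let $N_f$ be the last slot of frame $f$, and let $b(t)$ be the length of the block containing slot $t$. Telescoping gives $N_f\ge Me^{f^2}$, so a slot $t$ in frame $f\ge1$ exceeds $e^{(f-1)^2}$. Therefore

$$b(t)\le1+\sqrt{\ln t}. \tag{4}$$

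In frame 0, mHS samples each RAT once. It gives every later block, beginning at slot $u$ say, to a RAT that maximizes

$$\text{index}^j(u)=\frac1n\sum_{i=1}^nx_j(i)+m_j\sqrt{\frac{L_j\ln u}{n}},\qquad n=T^j(u-1). \tag{5}$$

Here $L_j$ is the exploration parameter, and ties are broken by any rule based on the past.

### C. Upper Bound on the Total Regret

Define

$$C_j'=\frac{4m_j^2L_j}{\Delta_j^2},\qquad C_j=\frac{4m_j^2L_j}{\Delta_j},\qquad D=4\sum_{i=1}^M\kappa_i .$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $L_j\ge48/\varepsilon_j$ for every RAT $j$. Under mHS, each $j\ne j^*$ satisfies, for all $t\ge2$,*

$$i)\quad E[T^j(t)]\le C_j'\ln t+\sqrt{\ln t}+1+D=[C_j'+o(1)]\ln t. \tag{6}$$

*Every RAT $j$ satisfies*

$$ii)\quad E[s_d^j(t)]\le E[s_a^j(t)]=o(\ln t), \tag{7}$$

*and the total regret satisfies*

$$iii)\quad R(t)\le\Big[\sum_{j\ne j^*}C_j+o(1)\Big]\ln t. \tag{8}$$

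*Proof (Sketch):* Let $\tau$ be the last slot at which a confidence interval of the width used in (5) fails. Lemma 1 and a union bound give $E[\tau]\le D$. After $\tau$, a suboptimal RAT $j$ cannot win a block beginning by time $t$ if it already has more than $C_j'\ln t$ samples. Its last block then shows that, on every sample path,

$$T^j(t)\le\tau+C_j'\ln t+b(t). \tag{9}$$

This gives (6). Since blocks grow without bound, switches are a vanishing fraction of these samples, which gives (7). Adding the two kinds of loss gives (8). Appendix A contains the complete proof. ■

Theorem 1 contains [1, Theorem 1]. The hypothesis there is $L_j\ge\big((48+180/m_j)/\min_i\varepsilon_i\big)^2$, which implies $L_j\ge48/\varepsilon_j$ because $\varepsilon_j\le1$. The constants $C_j'$ and $C_j$ are the same, and [1] states (8) with $O(1)$ in place of $o(1)$.

**Remark 1.** *The proof applies to any deterministic schedule with the same frame 0 whose block length $b(t)$ is nondecreasing, unbounded and $o(\ln t)$. The term $\sqrt{\ln t}+1$ in (6) then becomes $b(t)$.*

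**Remark 2.** *Under the hypotheses of Theorem 1, a few more lines give $E[s_a^j(t)]=O(\sqrt{\ln t})$, the rate implicit in the appendix of [1]. They also allow $C_j'/4$ and $C_j/4$ in the asymptotic bounds of (6) and (8). See Appendix B.*

## IV. Comparison of Proofs

We know of no earlier proof of the theorem other than the one in [1]. Table I compares the two step by step.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Concentration | Quoted from [2], which uses eigenvalue perturbation | Proved by Cauchy–Schwarz and completing a square |
| Samples | A fourfold sum, a series over frames, and an extension from frame ends to all $t$ | One comparison of indexes |
| Switches | Summation by parts, using the sample bound at every frame end | One counting inequality |
| Facts about the schedule | Number of blocks per frame, and upper and lower bounds on $N_f$ | $b(t)$ is nondecreasing, unbounded and $o(\ln t)$ |

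TABLE I: Ingredients of the two proofs

One could replace [2] by a more recent concentration argument, although this would change only the first row. Rao [3] expands and estimates even moments. Kachaiev [4] gives a short proof of the sharp inequality of Fan, Jiang and Sun [5]. That proof factors $P$ through an auxiliary reversible operator, verifies a resolvent criterion with a separate positivity condition, and reduces to Hoeffding's lemma. Lemma 1 needs none of these steps. Its constant is not sharp, but it suffices for the theorem.

The short martingale analysis of Moulos [6] requires an exploration parameter that grows with the maximum hitting time, so it does not give the threshold of [1]. For example, a chain whose rows all equal $\pi$ has gap 1, while its maximum hitting time $1/\min_y\pi(y)$ can be arbitrarily large.

The present proof also avoids two problematic steps in [1]. After its equation (19), that paper bounds a quantity of the form $\exp(-c\sqrt{\ln t})$ by a negative power of $t$, which fails for large $t$. Lemma 1 yields the power of $t$ directly. In addition, [1] treats $E[X(t)]=\sum_j\mu^jE[T^j(t)]$ as exact. For Markovian throughputs it holds in general only up to a bounded error, as we prove in (16). Bound (8) is therefore valid with either expression in (3).

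## V. Related Work

**Multi-Armed Bandits:** The model, the policy and the original theorem are due to [1]. The index and the comparison (14) come from Auer, Cesa-Bianchi and Fischer [7], and were carried over to rested chains by Tekin and Liu [8]. Block schedules with $o(\ln t)$ switches are due to Agrawal, Hegde and Teneketzis [9]. Identity (16) goes back to Anantharam, Varaiya and Walrand [10]. We derive it by the standard telescoping of a bias function, a tool also used in [11].

**Sample-Path Arguments:** The last time at which an estimate is inaccurate is a classical device in bandit theory. Sample-path analyses of index policies for independent rewards appear in [12], [13]. Comparing indexes at the last pull of an arm is also standard; see, for example, [14]. Our contribution is to combine these devices so that the frame structure of mHS drops out of the analysis.

**Concentration for Markov Chains:** Bounds of the type in Lemma 1 are well known [2]–[5], and Huang and Li [15] give an elementary proof of a Bernstein-type bound. Iterating a tilted transition operator is the method of Gillman [16] and Lezaud [2]. Healy [17] avoids perturbation theory by splitting a vector into its constant and mean-zero parts. The idea closest to ours is that of Guillin, Léonard, Wu and Yao [18], who pass from a spectral gap to a total variation bound and then to a Hoeffding inequality in continuous time; see [19] for chains. Estimate (11) is a discrete-time form of that idea, and its factorization is the usual one for comparing total variation with Hellinger distance.

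## VI. Conclusion

Under the assumptions of [1], the regret theorem for mHS follows from a one-step norm estimate and the pathwise inequality (9). The first shows that the confidence intervals stop failing after a time of finite mean. The second shows that grouping slots adds only one block length to the bound on the samples of each suboptimal RAT.

## Appendix

### A. Proof of Theorem 1

Put $S_j(n)=\sum_{i=1}^n(x_j(i)-\mu^j)/m_j$. Because the RATs are rested, these sums do not depend on the policy.

**Lemma 1.** *Under Assumptions 2 and 3, for every RAT $j$, every $n\ge1$ and every $r\ge0$,*

$$\Pr\big(|S_j(n)|\ge r\big)\le2\kappa_j\exp\Big(-\frac{\varepsilon_jr^2}{12n}\Big). \tag{10}$$

*Proof:* Drop the index $j$. Let $Y$ have law $\pi$, let $x$ be a throughput drawn in state $Y$, and put $Z=(x-\mu)/m$. Then $E[Z]=0$, and $|Z|\le1$ by (2). Fix a real $\lambda$ and let $g(y)=E[e^{\lambda Z}\mid Y=y]$. We first bound the norm of the linear map $h\mapsto g\cdot Ph$.

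Take $h$ with $\|h\|=1$, and set $a=\pi(h)$, $\sigma=\|h-a\|$ and $V=(Ph)(Y)$. Then $a^2+\sigma^2=1$. The variable $V$ has mean $a$ and, by (1), variance at most $(1-\varepsilon)\sigma^2$. Hence

$$E[V^2]\le1-\varepsilon\sigma^2,\qquad \big|E[ZV^2]\big|=\big|E[Z(V-a)(V+a)]\big|\le2\sigma. \tag{11}$$

The equality uses $E[Z]=0$. The last step is Cauchy–Schwarz, since $V-a$ and $V+a$ have $L^2$ norms at most $\sigma$ and $2$.

Jensen's inequality gives $g(Y)^2\le E[e^{2\lambda Z}\mid Y]$, and convexity gives $e^{2\lambda Z}\le\cosh(2\lambda)(1+Z\tanh2\lambda)$. Using (11), $\cosh2\lambda\le e^{2\lambda^2}$ and $|\tanh2\lambda|\le2|\lambda|$, and then completing the square in $\sigma$, we obtain

$$\begin{aligned}
\|g\cdot Ph\|^2\le E[e^{2\lambda Z}V^2]&\le e^{2\lambda^2}\big(1-\varepsilon\sigma^2+4|\lambda|\sigma\big)\\
&\le e^{2\lambda^2}\big(1+4\lambda^2/\varepsilon\big)\le e^{6\lambda^2/\varepsilon}.
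\end{aligned} \tag{12}$$

Let $h_n(y)$ be the mean of $e^{\lambda S(n)}$ for the chain started at $y$. Then $h_0=1$, and $h_n=g\cdot Ph_{n-1}$ by the Markov property. By (12), for any initial law,

$$E[e^{\lambda S(n)}]\le\max_yh_n(y)\le\kappa\|h_n\|\le\kappa e^{3n\lambda^2/\varepsilon}.$$

Markov's inequality with $\lambda=\pm\varepsilon r/(6n)$ gives (10). ■

*Proof of 1.i:* Call a slot $u\ge1$ *bad* if $|S_i(n)|\ge\sqrt{L_in\ln u}$ for some RAT $i$ and some $1\le n\le u$. Slot 1 is bad. Let $\tau$ be the supremum of the bad slots. Since $\varepsilon_iL_i/12\ge4$, Lemma 1 and a union bound over $i$ and $n$ give

$$E[\tau]\le\sum_{u\ge1}u\Pr(u\text{ is bad})\le\sum_{u\ge1}u^2\sum_{i=1}^M2\kappa_iu^{-4}\le D. \tag{13}$$

We now prove (9). Fix $j\ne j^*$ and $t$, and assume $T^j(t)>0$, as otherwise there is nothing to prove. Among the blocks given to $j$ that begin by time $t$, let the last begin at slot $u$, and put $n=T^j(u-1)$. Block lengths do not decrease, so $T^j(t)\le n+b(t)$. If $n\le\tau$, then (9) follows.

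If $n>\tau$, this block is not the first one given to $j$, so it was assigned by the index. Also $u>n>\tau$, so $u$ is not bad, and each sample mean in (5) differs from its stationary mean by less than its square-root term. Hence

$$\mu^*\le\text{index}^{j^*}(u)\le\text{index}^j(u)\le\mu^j+2m_j\sqrt{\frac{L_j\ln u}{n}}. \tag{14}$$

Thus $n\le C_j'\ln t$, and (9) holds again. Taking expectations in (9) and using (4) and (13) gives (6).

*Proof of 1.ii:* Each dissociation ends an earlier association, so $s_d^j(t)\le s_a^j(t)$ for every $j$.

Fix $j\ne j^*$ and an integer $F\ge1$. Note that $N_F$ is the last slot whose block has length at most $F$. Every association with $j$ after that slot begins a block of more than $F$ samples of $j$, and at most one such block is unfinished at time $t$. Therefore

$$s_a^j(t)\le N_F+1+T^j(t)/F. \tag{15}$$

By (6), $\limsup_{t\to\infty}E[s_a^j(t)]/\ln t\le C_j'/F$. Since $F$ is arbitrary, (7) holds for $j\ne j^*$. It then holds for $j^*$ too, because $s_a^{j^*}(t)\le1+\sum_{j\ne j^*}s_d^j(t)$.

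*Proof of 1.iii:* Let $\rho_j(y)$ be the mean throughput of RAT $j$ in state $y$. By (1), the series $\psi_j=\sum_{k\ge0}P_j^k(\rho_j-\mu^j)$ converges, and $\rho_j+P_j\psi_j-\psi_j=\mu^j$. Let $\Phi(t)=\sum_j\psi_j\big(Y_j(T^j(t)+1)\big)$, which is bounded uniformly in $t$.

Condition on the past, the current states and the RAT chosen in a slot. If that RAT is $j$ and its state is $y$, the expected increment of $X+\Phi$ in the slot is $(\rho_j+P_j\psi_j-\psi_j)(y)=\mu^j$. Summing over slots gives

$$E[X(t)]=\sum_j\mu^jE[T^j(t)]+O(1). \tag{16}$$

Since $\sum_jT^j(t)=t$, equations (3), (7) and (16) give

$$R(t)=\sum_{j\ne j^*}\Delta_jE[T^j(t)]+o(\ln t).$$

Now (8) follows from (6) and $\Delta_jC_j'=C_j$. ■

### B. Proof of Remark 2

Neither refinement is needed for Theorem 1. Fix $j\ne j^*$.

*Switching rate:* The schedule gives $N_f\le M(e^{f^2}+f^2)\le2Me^{f^2}$. By (9), $T^j(N_f)\le\tau+Kf^2$ for all $f\ge1$, where $K=1+C_j'(1+\ln(2M))$. So for $i\ge1$, sample number $\tau+i$ of RAT $j$ can only be taken in a block of length at least $\sqrt{i/K}$.

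Weight each sample by the reciprocal of its block length, so that each block has total weight 1. For $t$ in frame $d\ge1$, counting the blocks given to $j$ through that frame yields

$$s_a^j(t)\le\tau+\sum_{1\le i\le Kd^2}\sqrt{K/i}\le\tau+2Kd.$$

As $d=b(t)$, we get $E[s_a^j(t)]\le D+2K(1+\sqrt{\ln t})$. The rate for $j^*$ follows as in the proof of 1.ii.

*Leading constant:* In the case $n>\tau$ of the proof of 1.i, slot $n$ is not bad either. The mean of the first $n$ samples of $j$ is therefore at most $\mu^j+m_j\sqrt{L_j\ln n/n}$. Using this in (14) gives

$$n\le\frac{C_j'}4\Big(\sqrt{\ln t}+\sqrt{\ln n}\Big)^2.$$

We already know that $n\le C_j'\ln t$ in this case, so the right side is at most $[C_j'/4+o(1)]\ln t$, with a deterministic $o(1)$ term. The rest of the proof is unchanged. ■
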